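\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Tr}{Tr}

\title{Obtaining Straight Continuous Normalizing Flows\\ from One Implicit Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Huang and Yen that a continuous normalizing flow (CNF) with constant-velocity trajectories can turn any positive density on $\R^D$ into any other. Earlier proofs build a transport map, invert its interpolation with the identity, and compute a Jacobian determinant. We define the velocity directly, as the root of $F(y-tv)=G(y+(1-t)v)$, where $F$ and $G$ list the conditional distribution functions of the two densities. Straightness is then a symmetry of the equation, and the log density follows from one scalar derivative. The argument applies to all positive densities. The velocity is constant on every trajectory, and the final log density is correct on almost every trajectory, or on every one if the densities and their marginals are continuous. We also prove the companion theorem, that there are infinitely many solutions when $D>1$, with an explicit rotation in place of an infinitesimal variation.
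\end{abstract}

\section{Introduction}

A continuous normalizing flow \citep{chen} represents a distribution by moving samples along an ordinary differential equation (ODE). Its cost depends on the shape of the trajectories. When each sample keeps a constant velocity, one Euler step finds its final position exactly.

\citet{huang} introduced a regularizer that favors such trajectories, and supported it with two theorems. Their main theorem says that any two positive densities are connected by a vector field with $dv/dt=0$. The second says that there are infinitely many such fields when $D>1$.

However, their proof reaches the field indirectly. It solves a system of differential equations for the map from initial to final points. It then checks one determinant to match the densities, and another to recover the field from the inverse function theorem. The later proofs known to us also pass through a map and its Jacobian, although the theorem mentions only the field and the trace of its derivative.

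In this paper, we write down an equation for the field and compute the trace from it. The resulting flow is the familiar one, the linear interpolation of the Knothe--Rosenblatt map. What we simplify is the proof. Its core is three short paragraphs, with no differential equation to solve, no determinant, no change of variables formula, and no multivariate inverse function theorem.

Section~\ref{sec:prelim} fixes notation and reviews earlier proofs. Section~\ref{sec:method} presents the equation and the two theorems. Section~\ref{sec:examples} examines their hypotheses on examples, and Appendix~\ref{app} contains the complete proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Background}

We rescale time to $[0,1]$. A CNF evolves a point $y\in\R^D$ and its log density by
\begin{equation}\label{eq:cnf}
\frac{dy}{dt}=v(y,t),\qquad
\frac{d}{dt}\log p=-\Tr\frac{\partial v}{\partial y}=-\sum_{i=1}^D\frac{\partial v_i}{\partial y_i}.
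\end{equation}
A \emph{trajectory} is a solution of the first equation on $[0,1]$. We write $x=y(0)$ and $z=y(1)$, and call $T:x\mapsto z$ the \emph{end map}.

Let $p_0,p_1:\R^D\to(0,\infty)$ be Borel probability densities. Two things are required of $v$. The constraint $dv/dt=0$ asks that
\begin{equation}\label{eq:straight}
v\bigl(y+(s-t)v(y,t),\,s\bigr)=v(y,t)\qquad\text{for all }y\in\R^D,\ s,t\in[0,1].
\end{equation}
The value $\log p_0(x)$ evolves into $\log p_1(z)$ along a trajectory if the trace exists at each time and
\begin{equation}\label{eq:log}
\int_0^1\sum_{i=1}^D\frac{\partial v_i}{\partial y_i}(y(t),t)\,dt=\log p_0(x)-\log p_1(z).
\end{equation}
A \emph{classical solution} is a $C^1$ field that satisfies \eqref{eq:straight}, and satisfies \eqref{eq:log} on every trajectory.

Write $x_{<i}=(x_1,\dots,x_{i-1})$. Let $m_i(x_1,\dots,x_i)$ be the marginal obtained by integrating $p_0$ over the remaining coordinates, so that $m_0=1$ and $m_D=p_0$. The conditional distribution functions of $p_0$ are
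\[
F_i(x)=\int_{-\infty}^{x_i}\frac{m_i(x_{<i},r)}{m_{i-1}(x_{<i})}\,dr,\qquad i=1,\dots,D.
\]
On the null set where $m_{i-1}(x_{<i})=\infty$, we integrate the standard normal density instead. Thus, for every $x_{<i}$, the function $F_i(x_{<i},\cdot)$ is an increasing homeomorphism from $\R$ onto $(0,1)$.

We call $x$ \emph{regular} for $p_0$ if the derivatives $\partial F_i/\partial x_i$ exist at $x$ and their product is $p_0(x)$. They are then positive. The product of the ratios $m_i/m_{i-1}$ telescopes, so every point is regular if all the $m_i$ are finite and continuous. In general almost every point is regular, by Lebesgue's differentiation theorem in the variable $x_i$ and Fubini's theorem.

We define $G_i$ and regular points for $p_1$ in the same way, and put $F=(F_1,\dots,F_D)$ and $G=(G_1,\dots,G_D)$.

\subsection{Related work}

Matching conditional distribution functions is due to \citet{rosenblatt} and \citet{knothe}, and their map solves the differential equations of \citet{huang}. The works closest to ours are \citet{mrwz}, \citet{mrz} and \citet[Section~4]{geshkovski}. For smooth densities on a cube, they show that the linear interpolation of this map is a diffeomorphism at each time, and obtain the field from its inverse. They also prove higher regularity, which we do not address.

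Optimal transport gives another proof, through the map of \citet{brenier} and the displacement interpolation of \citet{mccann}. A classical solution on $\R^D$ then requires regularity theory for the Monge--Amp\`ere equation \citep{cordero}. \citet{nurbekyan} construct collision-free maps by repeated bisection. Their regularity theorem gives continuity almost everywhere, which does not provide the trace in \eqref{eq:log}. \citet{tsimpos} study the different question of straight flows induced by processes with independent endpoints.

Our ingredients have known sources. Equation \eqref{eq:main} below is a two-endpoint form of the characteristic formula $v=v_0(y-tv)$ for Burgers' equation \citep[Section~3.2]{evans}. Equation \eqref{eq:param} is the quantile form of one-dimensional displacement interpolation. For the second theorem, the idea of an incompressible perturbation in a bounded region comes from \citet{huang}. We realize it with the radius-dependent rotations of nonlinear independent component analysis \citep{hyvarinen,buchholz}. \citet[Example~3.5]{liu} used rigid rotations to obtain non-optimal straight couplings of a Gaussian with itself.

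\section{Method}\label{sec:method}

Suppose that a particle is at $y$ at time $t$ and has constant velocity $v$. It started at $y-tv$ and will end at $y+(1-t)v$. We choose the velocity that gives these two points the same conditional ranks:
\begin{equation}\label{eq:main}
\boxed{\,F(y-tv)=G\bigl(y+(1-t)v\bigr).\,}
\end{equation}
The two theorems of \citet{huang} take the following form.

\begin{theorem}\label{thm:exist}
Let $p_0,p_1$ be any positive probability densities on $\R^D$. For each $(y,t)\in\R^D\times[0,1]$, equation \eqref{eq:main} has exactly one root $v(y,t)$. This field has the following properties.
\begin{enumerate}
\item[(a)] It satisfies \eqref{eq:straight}. Exactly one trajectory starts at each point, and its velocity is constant.
\item[(b)] The end map $T$ sends $p_0$ to $p_1$, and \eqref{eq:log} holds for almost every initial point.
\item[(c)] If both densities and their marginals are finite and continuous, then \eqref{eq:log} holds for every initial point. If in addition $T$ is $C^1$, as it is when $F$ and $G$ are, then $v$ is a classical solution.
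\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:many}
Let $D>1$ and let $p_1$ be $C^1$. Every classical solution, in particular that of Theorem~\ref{thm:exist}(c), belongs to a one-parameter family of classical solutions with pairwise different end maps.
\end{theorem}

The original statements leave regularity implicit. Their proofs use the conditional densities at every point, apply the inverse function theorem to the interpolated end map, and differentiate $p_1$. Theorems~\ref{thm:exist}(c) and~\ref{thm:many} make this setting explicit. Parts (a) and (b) assume only positivity, and Section~\ref{sec:limits} shows that the exceptional null set is then unavoidable.

The idea of the first proof is that each component of \eqref{eq:main} is a monotone equation in one new unknown, so the root is unique. Sliding $(y,t)$ along a line of velocity $v$ changes neither side of the equation, which gives \eqref{eq:straight}. If $a_i$ and $b_i$ are the $i$-th conditional densities at the two endpoints, differentiation gives
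\[
\frac{\partial v_i}{\partial y_i}=\frac{d}{dt}\log\bigl(ta_i+(1-t)b_i\bigr),
\]
and integrating and summing gives \eqref{eq:log}. No off-diagonal derivative appears, which is why the proof needs no smoothness.

For the second theorem, we keep the initial points and rotate the final points slightly, in coordinates where $p_1$ becomes volume. This preserves $p_1$ exactly. The original argument derives and solves a weighted divergence equation, which preserves $p_1$ only to first order in the perturbation.

\section{Examples}\label{sec:examples}

\subsection{Gaussian densities}

For $p_0=N(0,1)$ and $p_1=N(\mu,\sigma^2)$, equation \eqref{eq:main} becomes $\sigma(y-tv)=y+(1-t)v-\mu$. Hence
\[
v(y,t)=\frac{\mu+(\sigma-1)y}{1-t+t\sigma},\qquad
\int_0^1\frac{\partial v}{\partial y}\,dt=\log\sigma=\log p_0(x)-\log p_1(\mu+\sigma x).
\]
More generally, suppose that both densities are $C^1$ and that $p_j+|\nabla p_j|\le C(1+|x|)^{-D-1}$ for $j=0,1$. By dominated convergence, the marginals, $F$ and $G$ are all $C^1$, so the regularity hypotheses of both theorems hold. This covers finite Gaussian mixtures.

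\subsection{Irregular densities}\label{sec:limits}

\paragraph{A jump.}
Let $D=1$, let $p_0$ have a jump, and let $p_1$ be continuous. Suppose that some field satisfies \eqref{eq:straight}, and satisfies \eqref{eq:log} on every trajectory. Then $T(x)=x+v(x,0)$ is differentiable. Differentiating $v((1-t)x+tT(x),t)=T(x)-x$ gives
\[
(1-t+tT')\,\partial_yv=T'-1\qquad\text{for all }t\in[0,1].
\]
This forces $T'>0$, and \eqref{eq:log} becomes $T'=p_0/p_1(T)$. But a derivative cannot have a jump. So ``almost every'' cannot be removed from Theorem~\ref{thm:exist}(b), whatever field is chosen.

\paragraph{An infinite marginal.}
The smooth density $p_0(x)=\pi^{-3/2}(1+x_2^2)^{-1/2}e^{-x_1^2(1+x_2^2)}$ has $m_1(0)=\infty$. The differential equations of \citet{huang} are undefined at $x_1=0$, while Theorem~\ref{thm:exist}(a) and (b) still apply. Our argument does not produce a classical solution for such a density. When $p_1$ is $C^1$, one follows from the much deeper result that the Brenier map between positive, locally $C^{0,\beta}$ densities on $\R^D$ is a $C^1$ diffeomorphism \citep[Corollary~5]{cordero}. Theorem~\ref{thm:many} applies to that solution too. Neither of our proofs uses this result.

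\paragraph{Multiplicity without smoothness.}
For $D>1$, any pair of positive densities admits infinitely many fields with properties (a) and (b). Indeed, replace $G_2(0,\cdot)$ by $G_2(0,\cdot+c)$. This changes a conditional distribution only on a null set, so the proof of (a) and (b) is unaffected, and different $c$ give different end maps. These maps agree almost everywhere, however. This is why Theorem~\ref{thm:many} concerns classical solutions, where different end maps differ on an open set.

\section{Conclusion}

A straight CNF between two positive densities is the root of a single equation. Uniqueness of the root gives constant velocity, and a scalar derivative gives the log density. For $D>1$, a local rotation turns one classical solution into infinitely many.

\begin{thebibliography}{99}

\bibitem[Brenier(1991)]{brenier}
Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44:375--417, 1991.

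\bibitem[Buchholz et~al.(2022)]{buchholz}
S.~Buchholz, M.~Besserve, and B.~Sch\"olkopf. Function classes for identifiable nonlinear independent component analysis. arXiv:2208.06406, 2022.

\bibitem[Chen et~al.(2018)]{chen}
R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud. Neural ordinary differential equations. In \emph{NeurIPS}, 2018.

\bibitem[Cordero-Erausquin and Figalli(2019)]{cordero}
D.~Cordero-Erausquin and A.~Figalli. Regularity of monotone transport maps between unbounded domains. \emph{Discrete Contin. Dyn. Syst.}, 2019. arXiv:1902.07621.

\bibitem[Evans(2010)]{evans}
L.~C. Evans. \emph{Partial Differential Equations}, 2nd edition. American Mathematical Society, 2010.

\bibitem[Geshkovski and Ruiz-Balet(2026)]{geshkovski}
B.~Geshkovski and D.~Ruiz-Balet. Constructive conditional normalizing flows. arXiv:2602.08606, 2026.

\bibitem[Huang and Yen(2021)]{huang}
H.-H. Huang and M.-Y. Yeh. Accelerating continuous normalizing flow with trajectory polynomial regularization. In \emph{AAAI}, 2021. arXiv:2012.04228. (The second author's name is Yeh; ``Huang and Yen'' in the text refers to this paper.)

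\bibitem[Hyv\"arinen and Pajunen(1999)]{hyvarinen}
A.~Hyv\"arinen and P.~Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. \emph{Neural Networks} 12:429--439, 1999.

\bibitem[Knothe(1957)]{knothe}
H.~Knothe. Contributions to the theory of convex bodies. \emph{Michigan Math. J.} 4:39--52, 1957.

\bibitem[Liu(2022)]{liu}
Q.~Liu. Rectified flow: A marginal preserving approach to optimal transport. arXiv:2209.14577, 2022.

\bibitem[Marzouk et~al.(2023)]{mrwz}
Y.~Marzouk, Z.~Ren, S.~Wang, and J.~Zech. Distribution learning via neural differential equations: a nonparametric statistical perspective. arXiv:2309.01043, 2023.

\bibitem[Marzouk et~al.(2025)]{mrz}
Y.~Marzouk, Z.~Ren, and J.~Zech. Distribution learning via neural differential equations: minimal energy regularization and approximation theory. arXiv:2502.03795, 2025.

\bibitem[McCann(1997)]{mccann}
R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128:153--179, 1997.

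\bibitem[Nurbekyan et~al.(2019)]{nurbekyan}
L.~Nurbekyan, A.~Iannantuono, and A.~M. Oberman. No-collision transportation maps. arXiv:1912.02317, 2019.

\bibitem[Rosenblatt(1952)]{rosenblatt}
M.~Rosenblatt. Remarks on a multivariate transformation. \emph{Ann. Math. Statist.} 23:470--472, 1952.

\bibitem[Tsimpos et~al.(2026)]{tsimpos}
P.~Tsimpos, D.~Sharp, and Y.~Marzouk. One-shot generative flows: Existence and obstructions. arXiv:2604.15439, 2026.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:exist}}

Throughout, $x=y-tv$ and $z=y+(1-t)v$, so that \eqref{eq:main} reads $F(x)=G(z)$.

\paragraph{Solution of equation \eqref{eq:main}.}
Suppose that the first $i-1$ components of \eqref{eq:main} determine $v_{<i}$, and hence $x_{<i}$ and $z_{<i}$, as functions of $(y_{<i},t)$. Let $\alpha,\beta:(0,1)\to\R$ be the inverses of $F_i(x_{<i},\cdot)$ and $G_i(z_{<i},\cdot)$. The $i$-th component says that $x_i=\alpha(u)$ and $z_i=\beta(u)$ for a common $u$, that is,
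\begin{equation}\label{eq:param}
y_i=(1-t)\alpha(u)+t\beta(u),\qquad v_i=\beta(u)-\alpha(u).
\end{equation}
Like $\alpha$ and $\beta$, the function $(1-t)\alpha+t\beta$ is an increasing homeomorphism onto $\R$. So there is exactly one $u$, and exactly one $v_i$, and they depend only on $(y_1,\dots,y_i,t)$.

\paragraph{Verification of condition \eqref{eq:straight}.}
Replacing $(y,t)$ by $(y+(s-t)v,s)$, with the same $v$, changes neither $x$ nor $z$. Hence $v$ is also the unique root at the new point.

\paragraph{Verification of condition \eqref{eq:log}.}
Take one of these lines whose endpoints $x$ and $z$ are regular for $p_0$ and $p_1$. Put $a_i=\partial_iF_i(x)$ and $b_i=\partial_iG_i(z)$, which do not depend on $t$. Varying $y_i$ alone leaves the functions $\alpha,\beta$ in \eqref{eq:param} unchanged, and on our line $\alpha'(u)=1/a_i$ and $\beta'(u)=1/b_i$. Therefore
\[
\frac{\partial v_i}{\partial y_i}
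=\frac{1/b_i-1/a_i}{(1-t)/a_i+t/b_i}
=\frac{a_i-b_i}{ta_i+(1-t)b_i}
=\frac{d}{dt}\log\bigl(ta_i+(1-t)b_i\bigr).
\]
The integral over $[0,1]$ is $\log a_i-\log b_i$. Since $\prod_ia_i=p_0(x)$ and $\prod_ib_i=p_1(z)$, summing over $i$ gives \eqref{eq:log}.

\medskip
When the densities and marginals are finite and continuous, all points are regular, so both conditions now hold on every line. The remaining paragraphs supply the other assertions of the theorem.

\paragraph{Almost every line has regular endpoints.}
Let $X\sim p_0$ and $Z=X+v(X,0)$, so that $F(X)=G(Z)$. Then
\[
Z_i\le c\iff F_i(X)\le G_i(Z_{<i},c).
\]
By induction, this shows that $Z_i$ is a Borel function of $X_1,\dots,X_i$. Given $X_{<i}$, the variable $F_i(X)$ is uniform on $(0,1)$, so the event above has conditional probability $G_i(Z_{<i},c)$. Thus $Z$ has the conditional distribution functions $G_i$, which means that $Z\sim p_1$. Both $X$ and $Z$ are therefore regular almost surely. Since $p_0>0$, the exceptional initial points form a Lebesgue null set.

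\paragraph{The lines are the only trajectories.}
Because $\alpha$ and $\beta$ increase, \eqref{eq:param} shows that for $0<t<1$ the component $v_i$ is Lipschitz in $y_i$ with constant $1/\min(t,1-t)$. Compare any trajectory with the line that meets it at $t=1/2$. If their first $i-1$ coordinates agree, their $i$-th coordinates solve the same scalar ODE. These coordinates then agree on $(0,1)$ by Gr\"onwall's inequality, and on $[0,1]$ by continuity. By induction, the trajectory is the line.

\paragraph{Smoothness in (c).}
The component $v_i$ is the unique root of $y_i+(1-t)v_i-T_i(y-tv)=0$. If $T$ is $C^1$, the left side is $C^1$, with derivative $1-t+ta_i/b_i>0$ in $v_i$. The scalar implicit function theorem, applied for $i=1,\dots,D$ in turn, shows that $v$ is $C^1$. The same argument for $G_i(z)=F_i(x)$ shows that $T$ is $C^1$ when $F$ and $G$ are. \qed

\subsection{Proof of Theorem \ref{thm:many}}

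We write $\nabla$ for the Jacobian matrix in space. Let $S_t=(1-t)S_0+tS_1$ be a $C^1$ diffeomorphism of $\R^D$ for each $t\in[0,1]$. The field $(S_1-S_0)\circ S_t^{-1}$ is $C^1$, satisfies \eqref{eq:straight}, and has the trajectories $t\mapsto S_t(z)$. By Jacobi's formula, the trace of its Jacobian along them is $\frac{d}{dt}\log|\det\nabla S_t|$. So it is a classical solution exactly when
\begin{equation}\label{eq:jac}
p_0(S_0)\,|\det\nabla S_0|=p_1(S_1)\,|\det\nabla S_1|.
\end{equation}
The given solution $v$ has this form, with $S_t(z)=z-(1-t)v(z,1)$. Indeed, by \eqref{eq:straight} this map has the $C^1$ inverse $y\mapsto y+(1-t)v(y,t)$. We keep $S_0$ and replace $S_1=\id$ by a map $\Phi_\theta$.

\paragraph{Verification of equation \eqref{eq:jac}.}
The map
\[
\Psi(z)=\Bigl(\int_0^{z_1}p_1(r,z_2,\dots,z_D)\,dr,\ z_2,\dots,z_D\Bigr)
\]
is $C^1$ and injective, with $\det\nabla\Psi=p_1>0$. It is therefore a diffeomorphism onto an open set, which contains a ball $B=\{|w|\le\rho\}$. Choose a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[\rho,\infty)$. Let $R_\theta$ rotate the first two coordinates of $w$ through the angle $\theta\chi(|w|)$. This diffeomorphism rotates each sphere about the origin rigidly, so it preserves volume. By the chain rule,
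\[
\Phi_\theta=\Psi^{-1}\circ R_\theta\circ\Psi
\qquad\text{satisfies}\qquad
p_1(\Phi_\theta)\,|\det\nabla\Phi_\theta|=p_1 .
\]
Hence \eqref{eq:jac} remains true when $\Phi_\theta$ replaces $S_1=\id$.

\paragraph{Verification of invertibility.}
The new interpolation is
\[
(1-t)S_0+t\Phi_\theta=(\id+h)\circ S_t,\qquad h=t(\Phi_\theta-\id)\circ S_t^{-1}.
\]
The matrix $\nabla h(S_t(z))=t\,(\nabla\Phi_\theta(z)-I)\,(\nabla S_t(z))^{-1}$ is continuous in $(z,t,\theta)$. It vanishes when $\theta=0$, and when $z$ is outside the compact set $\Psi^{-1}(B)$. So for all small $\theta$, its norm is at most $1/2$ for all $z$ and $t$. Then $\id+h$ is bijective by the contraction principle and has an invertible derivative, so it is a $C^1$ diffeomorphism.

Each small $\theta$ thus gives a classical solution with end map $\Phi_\theta\circ S_0^{-1}$, and $\theta=0$ gives $v$. These end maps are pairwise different, because near the origin $R_\theta$ is the rotation through $\theta$. \qed

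\end{document}
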